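# Trading Relays for Users: The Threshold for Full Degrees of Freedom in Multi-user Multi-channel Relay Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $M$ source-destination pairs that share $L$ subchannels through $N$ single-antenna amplify-and-forward relays, each applying a scalar beamweight per subchannel. The gains are fixed and globally known, and there is no direct link. Let $K=\min(M,N)\ge4$. For every $L$ and almost all gains, we prove that the cut-set bound of $K$ degrees of freedom (DoF) per subchannel is attained if and only if $M+N>K^2$. For $N\ge M$, this is the classical zero-forcing condition. For $M>N$, it says that users can take the place of relays: $N$ relays carry $N$ DoF exactly when there are at least $N(N-1)+1$ pairs. The converse covers arbitrary codes and time-varying beamweights. If all relays use a common gain, the threshold becomes $M\ge N^2$ for every $N\ge2$. This determines when a generic interference channel of rank $N$ has $N$ DoF. Our schemes use integer constellations for fixed $L$, and linear processing approaches the same DoF as $L$ grows. Even on one subchannel, linear processing with channel-independent beamweights approaches $N$ DoF as $M$ grows.**

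***Index Terms*—Degrees of freedom, interference alignment, multiple users, per-relay power, relay beamforming.**

## I. Introduction

Amplify-and-forward (AF) beamforming asks very little of a relay. The relay multiplies what it hears by a complex number and retransmits it. The difficulty is the interference that arises when several source-destination (S-D) pairs use the relays together. Ramezani-Kebrya *et al.* [1] avoid it by giving each pair its own subchannel, and then find the beamweights that minimize the largest relay power. Each subchannel then carries one stream, however many relays there are. At high rates, the required power is governed by the number of streams per subchannel, that is, by the degrees of freedom (DoF).

The classical alternative is to share the subchannel and cancel interference with the beamweights. For $M$ pairs, this takes $M(M-1)+1$ relays [4], so $N$ relays carry about $\sqrt N$ streams. Interference alignment [5], [6] among $N$ of the pairs raises this to $N/2$. The cut-set bound is $\min(M,N)$. For general $M$ and $N$, it has been reached with relays that decode combinations of symbols or apply matrices across channel realizations [7], [8].

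We ask when the scalar relays of [1] reach the cut-set bound once subchannels may be shared. The answer is symmetric in the numbers of pairs and relays. This is unexpected, because an additional pair ordinarily brings only additional interference.

### A. Contributions

The following results hold for almost all fixed gains, with global channel state information (CSI).

- For $K=\min(M,N)\ge4$, scalar relay beamforming attains $K$ DoF if and only if $M+N>K^2$. The new part is the regime $M>N$, where we prove both achievability and an information-theoretic converse. For $K=2,3$, the same criterion is proved except for three values of $(M,N)$, which we do not treat.
- With a common gain at $N\ge2$ relays, $N$ DoF are attained if and only if $M\ge N^2$. If $N$ divides $M$, such relays attain at least $MN/(M+N)$ DoF. A number of pairs linear in $N$ therefore gives any fixed fraction of the cut-set bound.
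- Linear processing approaches these achievable values when there are many subchannels. On a single subchannel, it approaches $N$ DoF when there are sufficiently many pairs.

Below the threshold, we prove a strict loss but do not determine its size.

### B. Related Work

Power minimization for peer-to-peer relay beamforming is studied in [2], [3] for a shared carrier and in [1] for orthogonal subchannels. The zero-forcing condition is from [4]. Its necessity when $N>M$ follows from a standard two-user bound, which we include for completeness.

Shomorony and Avestimehr [8], extending [7], obtain $\min(M,N)$ DoF with more capable relays. Issa, Fong, and Avestimehr [9] show that linear relaying over a constant $2\times2\times2$ network has $4/3$ DoF with real gains and $5/3$ with complex gains. Ramakrishnan *et al.* [12] ask when an interference channel with a rank-deficient transfer matrix allows half a DoF per user, and give sufficient conditions. Relays with a common gain create exactly this channel. Our converse shows that half a DoF per user is impossible for $2N$ users and generic rank $N\ge3$.

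Our schemes combine known ideas. Monomial signaling comes from [5], [6], and the use of Kleinbock's theorem [16] for complex gains comes from [17]. Combining complementary channel states is the principle of ergodic alignment and neutralization [10], [11]. Re-evaluating a decoded polynomial at other arguments is done by the relays in [8]; here only the terminals handle polynomials. Additive-combinatorial DoF converses appear in [13], [14], [18], and we use a standard entropy inequality for sums [15]. To our knowledge, the threshold in the number of pairs, the decompositions that attain it, and the determinant argument in its converse are new.

### C. Organization and Notations

Section II gives the model. Section III establishes the thresholds, and Section IV treats linear processing. Section V concludes. The longer proofs are in the appendices.

*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ is the $i$-th unit vector. Logarithms are natural. "Almost all" refers to Lebesgue measure. The space $\mathcal P_n$ consists of the complex polynomials of degree at most $n$ in a specified set of variables. A set of $\dim\mathcal P_n$ points is *unisolvent* if values at these points determine a unique element of $\mathcal P_n$. Almost every set of this size is unisolvent.

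## II. System Model and Problem Formulation

### A. System Model

There are $M$ S-D pairs, $N$ relays, and $L$ subchannels. Every node has one antenna, and there is no direct link. A *slot* $\tau$ is one use of both hops on one subchannel.

On a given subchannel, the first hop is $\mathbf H\in\mathbb C^{N\times M}$, with columns $\mathbf h_m=(h_{m,i})_i$. The second hop is $\mathbf G\in\mathbb C^{M\times N}$, with rows $\mathbf g_k^T=(g_{k,i})_i$. Each subchannel has its own gains, which are constant in time and globally known. We suppress the subchannel index. The destinations receive

$$\mathbf y(\tau)=\mathbf G\mathbf W(\tau)\big(\mathbf H\mathbf x(\tau)+\mathbf n_r(\tau)\big)+\mathbf n_d(\tau),\tag{1}$$

where $\mathbf W(\tau)=\operatorname{diag}(\mathbf w(\tau))$ holds the beamweights, and all noises are i.i.d. $\mathcal{CN}(0,1)$. This is the model of [1] without the restriction to one pair per subchannel.

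### B. Problem Formulation

The sources have independent messages and may code over all slots. Each destination decodes from its own outputs. The beamweights are deterministic parts of the code, and may depend on the slot, the gains, and the power. Each source and each relay has average power at most $P$ per slot.

Let $C(P)$ be the sum capacity in nats per slot, and define

$$d=\limsup_{P\to\infty}\frac{C(P)}{\log P}.$$

Let $d_{\rm eq}$ be the same quantity for *equal-gain* relays, for which $\mathbf W(\tau)$ is a multiple of $\mathbf I$. The cut-set bound gives $d_{\rm eq}\le d\le K=\min(M,N)$.

Finally, let $P^o(R)$ be the infimum of the budgets $P$ that support rate $R$ for every pair.

## III. The Threshold for Full Degrees of Freedom

*Theorem 1:* Let $K\ge2$ and $L\ge1$. The following hold for almost all gains.

(a) If $M+N\le K^2$, then $d\le K-\delta$, where $\delta>0$ depends only on $M$ and $N$.

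(b) If $M+N>K^2$ and $(M,N)\notin\{(3,2),(7,3),(8,3)\}$, then $d=K$.

In particular, for $K\ge4$, we have $d=K$ if and only if $M+N>K^2$.

*Theorem 2:* Let $N\ge2$ and $L\ge1$. For almost all gains, $d_{\rm eq}=N$ if and only if $M\ge N^2$. Moreover, for every $M$,

$$d\ge d_{\rm eq}\ge\frac{M}{\lceil M/N\rceil+1}.\tag{2}$$

The proof of Theorem 2 applies equally to the interference channel $\mathbf y=\mathbf G\mathbf H\mathbf x+\mathbf n$, whose transfer matrix is generic of rank $N$. For $M=2N\ge6$, this channel has fewer than $M/2$ DoF, although its rank permits that many.

### A. The Lifting Approach

Zero forcing chooses $\mathbf w$ to diagonalize the $M\times M$ matrix $\mathbf G\operatorname{diag}(\mathbf w)\mathbf H$. We reverse the product and choose source scalings $\mathbf v$ to diagonalize the $N\times N$ matrix $\mathbf H\operatorname{diag}(\mathbf v)\mathbf G$. With suitable beamweights, the end-to-end channel then becomes a projector of rank $N$. Complementary projectors sum to the identity, and we make the one available channel play the role of each in turn.

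A *design* with $D$ streams and $r$ phases consists of the following data. Each stream belongs to one pair. For each phase $t$, the $m$-th row of $\mathbf S_t\in\{0,1\}^{M\times D}$ selects one stream of pair $m$. The entries of $\mathbf G_t(z)\in\mathbb C^{M\times N}$ and $\mathbf H_t(z)\in\mathbb C^{N\times M}$ are rational functions of $z\in\mathbb C^e$ with rational coefficients, and

$$\sum_{t=1}^r\mathbf S_t^T\mathbf G_t(z)\mathbf H_t(z)\mathbf S_t=\mathbf I_D.\tag{3}$$

For vectors $\mathbf v,\mathbf w$ with nonzero entries, let

$$\Phi_t(z,\mathbf v,\mathbf w)=\big(\mathbf G_t(z)\operatorname{diag}(\mathbf w)^{-1},\ \mathbf H_t(z)\operatorname{diag}(\mathbf v)^{-1}\big).\tag{4}$$

The design is *universal* if every $\Phi_t$ has dense image in the space of pairs $(\mathbf G,\mathbf H)$. It is *equal-gain universal* if this holds with $\mathbf w$ fixed to the all-ones vector.

*Proposition 1:* A universal design gives $d\ge D/r$ for almost all gains. An equal-gain universal design gives $d_{\rm eq}\ge D/r$. Both bounds hold with $\liminf$ in place of $\limsup$.

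*Proof:* See Appendix A.

The actual channel corresponds to a different $z$ in each phase, so the destinations cannot simply add their outputs. The sources instead send polynomials in $z$, and the destinations apply (3) to the decoded polynomials.

### B. The Designs

For an invertible matrix $\mathbf Q$, let $\mathbf Q_{[t]}$ be its $t$-th block of $N$ columns. Let $\mathbf Q^{[t]}$ be the corresponding block of rows of $\mathbf Q^{-1}$.

*Lemma 1:* (i) Fix $s$ pairs and $s$ distinct positions $(i,j)\in[N]^2$. The $s\times s$ matrix with entries $h_{m,i}g_{m,j}$ is nonsingular for almost all gains. The same holds with pairs and relays interchanged.

(ii) Suppose $\hat{\mathbf H}\hat{\mathbf G}=\mathbf I_N$. For any block index $t$, some invertible $\mathbf Q$ has $\mathbf Q_{[t]}=\hat{\mathbf G}$ and $\mathbf Q^{[t]}=\hat{\mathbf H}$.

*Proof:* For (i), assign one position $(i,j)$ to each pair $m$ and set $\mathbf h_m=\mathbf e_i$, $\mathbf g_m=\mathbf e_j$. The determinant is then $\pm1$, so it is a nonzero polynomial. For (ii), fill the remaining columns of $\mathbf Q$ with a basis of $\ker\hat{\mathbf H}$. ∎

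*1) Case 1: Arbitrary $M$.* Take $D=M$, $\mathbf S_t=\mathbf I$, and $r=\lceil M/N\rceil+1$. Let $z=\mathbf Q$ be an invertible matrix of size $rN$. Let $\mathbf G_t$ be the first $M$ rows of $\mathbf Q_{[t]}$, and $\mathbf H_t$ the first $M$ columns of $\mathbf Q^{[t]}$. Then (3) is the upper left block of $\mathbf Q\mathbf Q^{-1}=\mathbf I$.

Given any $(\mathbf G,\mathbf H)$, apply Lemma 1(ii) to

$$\hat{\mathbf G}=\begin{bmatrix}\mathbf G\\ \mathbf I_N\\ \mathbf 0\end{bmatrix},\qquad \hat{\mathbf H}=\begin{bmatrix}\mathbf H&\mathbf I_N-\mathbf H\mathbf G&\mathbf 0\end{bmatrix}.$$

This shows that the design is equal-gain universal.

*2) Case 2: $M=N^2$.* Use the same construction with $r=N$. By Lemma 1(i), for almost all gains there is a unique $\mathbf v$ with

$$\mathbf H\operatorname{diag}(\mathbf v)\mathbf G=\sum_m v_m\mathbf h_m\mathbf g_m^T=\mathbf I_N.$$

The numerator of $v_m$ in Cramer's rule is a nonzero polynomial. To see this, specialize the other $N^2-1$ rank-one matrices to the matrix units other than $\mathbf e_1\mathbf e_1^T$. Thus every $v_m$ is nonzero for almost all gains. Lemma 1(ii), applied to $\mathbf G$ and $\mathbf H\operatorname{diag}(\mathbf v)$, proves equal-gain universality. Here $D/r=N$.

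*3) Case 3: $M=N(N-1)+1$ and $N\ge4$.* Now $N$ does not divide $M$, so we use two overlapping sets of streams. Put

$$b=N+1,\qquad u=M-2b=N^2-3N-1>0,$$

so that $b+u=N(N-2)$. Each of the first $2b$ pairs has one stream. Each remaining pair has two streams, labeled $1$ and $2$. Phases are indexed by $(\alpha,t)\in[2]\times[N-2]$. In phase $(\alpha,t)$, the pairs with two streams select stream $\alpha$.

Let $z=(\mathbf C,\mathbf Q_1,\mathbf Q_2)$ consist of invertible matrices of sizes $2b$, $b+u$, and $b+u$. Split $\mathbf C$ into two blocks $\mathbf C_\alpha$ of $b$ columns, and let $\mathbf C'_\alpha$ be the corresponding rows of $\mathbf C^{-1}$. Define

$$\mathbf F_\alpha=\operatorname{diag}(\mathbf C_\alpha,\mathbf I_u),\qquad \mathbf F'_\alpha=\operatorname{diag}(\mathbf C'_\alpha,\mathbf I_u),$$

$$\mathbf G_{\alpha,t}=\mathbf F_\alpha(\mathbf Q_\alpha)_{[t]},\qquad \mathbf H_{\alpha,t}=(\mathbf Q_\alpha)^{[t]}\mathbf F'_\alpha.$$

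Then $\sum_t\mathbf G_{\alpha,t}\mathbf H_{\alpha,t}=\operatorname{diag}(\mathbf C_\alpha\mathbf C'_\alpha,\mathbf I_u)$. Since $\mathbf C_1\mathbf C'_1+\mathbf C_2\mathbf C'_2=\mathbf I$, identity (3) holds. Here $D=2(b+u)$ and $r=2(N-2)$, so $D/r=N$.

*Proposition 2:* The design in Case 3 is universal.

*Proof:* See Appendix B.

### C. The Converse

*Proposition 3:* Let $2\le N\le M$. There is $\delta=\delta(M,N)>0$ such that, for every $L$ and almost all gains,

- $d\le N-\delta$ if $M\le N(N-1)$;
- $d_{\rm eq}\le N-\delta$ if $M<N^2$.

*Proof:* See Appendix C.

The proof first shows that a code near the cut-set bound must behave almost additively. Given the sum of two independent copies of its received signal, a destination can recover the sum of its two codewords.

We then hide a test signal under $(M+1)!$ independent copies of the relays' received signal. Each copy nearly fills the signal space, so almost no information about the test signal should remain. A determinant identity nevertheless recovers it. The number of copies makes the resulting $\delta$ very small.

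*Proposition 4:* If $M<N\le M(M-1)$, then $d\le M-\frac1{M(M-1)}$ for almost all gains.

*Proof:* See Appendix D.

*Proof of Theorems 1 and 2:* The condition $M+N>K^2$ reads $N>M(M-1)$ when $M\le N$, and $M>N(N-1)$ when $M\ge N$. Theorem 1(a) therefore follows from Propositions 3 and 4.

If $N>M(M-1)$, use $M(M-1)+1$ relays and choose a nonzero $\mathbf w$ that cancels all cross gains [4]. Lemma 1(i) shows that no direct gain vanishes, so $d=M$.

If $M>N(N-1)$, silence any surplus pairs and apply Proposition 1 to Case 3 when $N\ge4$, or to Case 2 when $M\ge N^2$. This covers all but the three excluded values.

Theorem 2 follows from Cases 1 and 2, Propositions 1 and 3, and the bound $d_{\rm eq}\le M$ when $M<N$. ∎

*Corollary 1:* For almost all gains, $\lim_{R\to\infty}\log P^o(R)/R=M/K$ under the conditions of Theorem 1(b). Under those of Theorem 1(a), the lower limit is strictly larger than $M/K$.

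*Proof:* The converse bounds limit the sum rate $MR$. For achievability, time-share over cyclic relabelings of the pairs to equalize their rates. ∎

With orthogonal subchannel assignment, this power exponent is $M$. Above the threshold, sharing divides it by $K$.

## IV. Linear Processing at the Terminals

The proof of Proposition 1 uses integer constellations and is sensitive to the exact gains. Either many subchannels or many pairs allow these constellations to be replaced by linear precoding and combining.

*Theorem 3:* (a) Let $d^*$ be a value shown achievable in Theorem 1(b) or Theorem 2, and let $\epsilon>0$. For all sufficiently large $L$ and almost all gains, linear precoding and combining achieve at least $d^*-\epsilon$ DoF with zero interference.

(b) Let $L=1$, $n\ge1$, and $M\ge N\binom{n+2N}{2N}$. There is a sequence of beam vectors, independent of the gains, with which linear precoding and combining over time achieve at least

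$$\frac{N}{1+2N^2/(n+2N)}$$

DoF for almost all gains.

*Proof:* See Appendix E.

In part (b), the different pairs supply the diversity that a constant channel lacks. Linear relaying is therefore not confined to about $\sqrt N$ streams, although our construction needs a very large number of pairs.

## V. Conclusions

For almost all gains and $\min(M,N)\ge4$, scalar AF beamforming attains the cut-set DoF exactly when there are more than $M(M-1)$ relays or more than $N(N-1)$ pairs. Without beamforming, $N^2$ pairs are necessary and sufficient for $N$ DoF. The exact DoF below these thresholds, and the three small cases excluded from Theorem 1(b), are not determined here.

## Appendix A: Proof of Proposition 1

We use two facts.

*Fact 1:* Suppose a rational map $\Phi$ between complex affine spaces has dense image. Then it maps every full-measure subset of its domain onto a set of full measure.

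Indeed, by Chevalley's theorem, the image contains the complement of a proper algebraic set. By Sard's theorem, almost every image point is a regular value. The regular points are covered by countably many charts in which $\Phi$ is a coordinate projection. Fubini's theorem in each chart gives the claim.

*Fact 2* ([16, Theorem 1.1]): Let $1,f_1,\dots,f_{T-1}$ be holomorphic functions on $\mathbb C^e$, linearly independent over $\mathbb R$. For almost all $z$ and every $\eta>(T-2)/2$, the inequality

$$\Big|a_0+\sum_{j\ge1}a_jf_j(z)\Big|\le\Big(\max_{j\ge1}|a_j|\Big)^{-\eta}$$

has only finitely many integer solutions with $(a_j)_{j\ge1}\ne0$.

Choose a nonzero integer polynomial $q(z)$ such that all entries of $q\mathbf G_t$, $q\mathbf H_t$, and $q\mathbf G_t\mathbf H_t$ are integer polynomials. Let $n_0$ bound their degrees. Fix $n\ge1$, and put

$$T_0=\binom{n+e}{e},\qquad T=\binom{n+n_0+e}{e}.$$

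Apply Fact 2 to the monomials in $\mathcal P_{n+n_0}$. Almost every $z$ is also a zero of no nonzero integer polynomial. Hence, for almost every $z$, there is $\kappa(z)>0$ such that

$$|p(z)|\ge\kappa(z)B^{-(T-1)/2}\tag{5}$$

for every nonzero integer polynomial $p\in\mathcal P_{n+n_0}$ with coefficients bounded by $B$.

We treat each subchannel separately. By Fact 1, for almost all gains and each $t$, we can choose $(z_t,\mathbf v_t,\mathbf w_t)$ such that

$$\Phi_t(z_t,\mathbf v_t,\mathbf w_t)=(\mathbf G,\mathbf H)$$

and $z_t$ satisfies (5). In the equal-gain case, $\mathbf w_t$ is the all-ones vector.

Each stream carries a polynomial in $\mathcal P_n$ with independent uniform integer coefficients in $[-B,B]$. Collect these polynomials in a vector $\mathbf f$. In phase $t$, the relays use $\mathbf w_t$, and the sources send

$$\mathbf x=B^{T/2}q(z_t)\operatorname{diag}(\mathbf v_t)\mathbf S_t\mathbf f(z_t).$$

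Each source needs only its own streams. By (4), the received vector is $B^{T/2}\mathbf p_t(z_t)$ plus noise of bounded variance, where

$$\mathbf p_t=q\,\mathbf G_t\mathbf H_t\mathbf S_t\mathbf f.\tag{6}$$

The entries of $\mathbf p_t$ are integer polynomials in $\mathcal P_{n+n_0}$ with coefficients $O(B)$. By (5), distinct candidates are separated at the destination by at least a constant times $B^{1/2}$. Destination $k$ thus recovers the $k$-th entry of every $\mathbf p_t$, with error probability tending to zero as $B\to\infty$.

By (3),

$$\sum_t\mathbf S_t^T\mathbf p_t=q\mathbf f.$$

A row of this identity belonging to pair $k$ involves only polynomials decoded by destination $k$. Division by $q$ recovers its streams.

Every source and relay uses power $O(B^{T+2})$. Fano's inequality and an outer code give the reliable sum rate $(1-o(1))DT_0\log B/r$ per slot. Taking $B$ as large as the budget allows gives $DT_0/(r(T+2))$ DoF. This tends to $D/r$ as $n\to\infty$. ∎

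## Appendix B: Proof of Proposition 2

Let $\mathcal Y=\{(\hat{\mathbf G},\hat{\mathbf H}):\hat{\mathbf H}\hat{\mathbf G}=\mathbf I_N\}$, with $\hat{\mathbf G}$ of size $M\times N$. We first show that almost every channel can be scaled into $\mathcal Y$.

Setting the off-diagonal entries of $\mathbf H\operatorname{diag}(\mathbf v)\mathbf G$ to zero gives $M-1$ equations in $M$ unknowns. By Lemma 1(i), all maximal minors of this system are nonzero. It therefore has a solution $\mathbf v$ with no zero entry. Appending any diagonal position gives a nonsingular system, so no diagonal entry of the product vanishes. Let $\mathbf w$ hold the reciprocals of these entries. Then

$$\big(\mathbf G\operatorname{diag}(\mathbf w),\ \mathbf H\operatorname{diag}(\mathbf v)\big)\in\mathcal Y.$$

Let $\hat{\mathbf G}_o$ be the first $2b$ rows of $\hat{\mathbf G}$, and $\hat{\mathbf H}_o$ the first $2b$ columns of $\hat{\mathbf H}$. By Lemma 1(ii), $\mathcal Y$ is parametrized by $\mathbf Q\mapsto(\mathbf Q_{[1]},\mathbf Q^{[1]})$. The rational function $\det(\hat{\mathbf H}_o\hat{\mathbf G}_o)$ equals $1$ at $\mathbf Q=\mathbf I$, so it is nonzero on a dense subset of $\mathcal Y$. By continuity of the scalings, it suffices to represent every point of this subset as $(\mathbf G_{\alpha,t}(z),\mathbf H_{\alpha,t}(z))$.

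The matrix $\hat{\mathbf G}_o(\hat{\mathbf H}_o\hat{\mathbf G}_o)^{-1}\hat{\mathbf H}_o$ is a projector of rank $N$ on $\mathbb C^{2b}$. Add a rank-one projector whose products with it, in both orders, vanish. The sum $\boldsymbol\Theta$ is a projector of rank $b$ satisfying

$$\boldsymbol\Theta\hat{\mathbf G}_o=\hat{\mathbf G}_o,\qquad \hat{\mathbf H}_o\boldsymbol\Theta=\hat{\mathbf H}_o.$$

Choose $\mathbf C$ with $\mathbf C_\alpha\mathbf C'_\alpha=\boldsymbol\Theta$. Then $\mathbf F_\alpha\mathbf F'_\alpha\hat{\mathbf G}=\hat{\mathbf G}$ and $\hat{\mathbf H}\mathbf F_\alpha\mathbf F'_\alpha=\hat{\mathbf H}$. In particular, $(\hat{\mathbf H}\mathbf F_\alpha)(\mathbf F'_\alpha\hat{\mathbf G})=\mathbf I_N$. Lemma 1(ii) supplies $\mathbf Q_\alpha$ with

$$(\mathbf Q_\alpha)_{[t]}=\mathbf F'_\alpha\hat{\mathbf G},\qquad(\mathbf Q_\alpha)^{[t]}=\hat{\mathbf H}\mathbf F_\alpha.$$

This is the required representation. ∎

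## Appendix C: Proof of Proposition 3

### A. Normalization and Basic Inequalities

Assume that all gains are nonzero, that every $N\times N$ submatrix of $\mathbf G$ is invertible, and that Lemma 1(i) holds for all choices of pairs and positions. Consider a code occupying $\nu$ slots, with $P\ge2$.

Write $\mathbf W(\tau)=\omega(\tau)\mathbf A(\tau)$, where $\mathbf A$ is diagonal and $\max_i|A_i|=1$. Take $\mathbf A=\mathbf I$ for equal-gain relays. A slot with $\mathbf W=\mathbf 0$ is useless and may be replaced by one with $\mathbf A=\mathbf I$.

Dividing an output by $\omega$ leaves noise of variance at least $\min|g_{k,i}|^2$. Each decoder uses only its own outputs, so we may reduce all noise variances to this constant and make the noises independent. After rescaling the two hops and $P$ by constants, we may assume unit noise variance, $\|\mathbf G\|\le1/2$, and $|h_{m,i}|\ge1$. The relay power constraint will not be used. Put $\Lambda=\nu\log P$.

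Signals are now vectors over all slots, on which the gains act slot by slot. Let $X_m$ be the codeword of source $m$, and define

$$V=\sum_m\mathbf h_mX_m,\qquad X_{km}=\mathbf g_k^T\mathbf A\mathbf h_mX_m,$$

$$Y_k=\sum_mX_{km},\qquad U_k=\sum_{m\ne k}X_{km}.$$

The letter $Z$, with any decoration, denotes fresh standard complex Gaussian noise. Let

$$J(X)=I(X;X+Z)=h(X+Z)-h(Z).$$

Constants in $O(\nu)$ may depend on the gains, but not on $P$, the code, or the beamweights. We use four properties.

- **(J1)** If $X$ has $p$ entries in each of $\nu'\le\nu$ slots and mean energy $O(\nu P)$, then $J(X)\le p\nu'\log P+O(\nu)$.
- **(J2)** If $\mathbf B$ has bounded norm, then $J(\mathbf BX)\le I(X;X+Z,\mathbf BX+Z')\le J(X)+O(\nu)$.
- **(J3)** For independent $X,X',X''$, we have $0\le J(X+X'+X'')-J(X'+X'')\le J(X+X')-J(X')$.
- **(J4)** $J(X,X')\le J(X)+J(X')$.

Properties (J1) and (J4) are the Gaussian entropy bound and subadditivity. For (J2), note that $I(X;\mathbf BX+Z'\mid X+Z)\le h(Z'-\mathbf BZ)-h(Z')$. Property (J3) is data processing applied to $I(X;X+X'+Z)$; see [15].

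By Fano's inequality, it suffices to bound the sum of

$$r_k=I(X_k;Y_k+Z)=J(Y_k)-J(U_k).$$

Define $\epsilon=\max\{0,N-\sum_kr_k/\Lambda\}$. We write $a\lesssim b$ if

$$a\le b+C\epsilon\Lambda+O(\nu),$$

where $C$ depends only on $M$ and $N$.

### B. Sums of Codewords Are Decodable

*Lemma 2:* Let $F$ be independent of $U_k$. Suppose it is a sum of at most $2M$ independent vectors, each distributed as $X_{km}$ for some $m\ne k$. Then $J(U_k+F)\lesssim J(U_k)$.

*Proof:* By (J3), it suffices to treat one copy $X'_{km}$. Choose a set $\mathcal S$ of $N$ pairs containing $k$ and $m$. Put $B_j=\sum_{l\notin\mathcal S}X_{jl}$ for $j\in[M]$.

All the $B_j$ are bounded linear functions of those with $j\in\mathcal S$, because the corresponding rows of $\mathbf G$ are independent. Giving all outputs and the codewords indexed by $\mathcal S$ to one decoder yields

$$\sum_{l\notin\mathcal S}r_l\le J(B_1,\dots,B_M)\lesssim\sum_{j\in\mathcal S}J(B_j).$$

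Also, $J(U_j)=J(Y_j)-r_j\lesssim\Lambda-r_j$. Hence

$$\sum_{j\in\mathcal S}\big(J(U_j)-J(B_j)\big)\lesssim N\Lambda-\sum_lr_l\lesssim0.$$

Every summand is nonnegative by (J3), so $J(U_k)\lesssim J(B_k)$. Using (J3) again,

$$J(U_k+X'_{km})-J(U_k)\le J(B_k+X_{km})-J(B_k)\le J(U_k)-J(B_k)\lesssim0.\qquad∎$$

A tilde will denote the sum of a signal over two independent copies of the whole system.

*Lemma 3:* For every $k$,

$$h(\tilde X_k+Z\mid\tilde Y_k+Z')-h(Z)\lesssim0.$$

*Proof:* Let $\Gamma_1,\dots,\Gamma_M$ be independent of each other and of everything else, with $\Gamma_j$ distributed as $\tilde U_j+Z$. For a vector $F$ with $N$ entries per slot and mean energy $O(\nu P)$, define

$$O_j(F)=\mathbf g_j^TF+\Gamma_j,\qquad O(F)=(O_j(F))_{j\in[M]},$$

$$\phi(F)=I(F;O(F)),\qquad\psi(F)=h(F+Z\mid O(F))-h(Z).$$

By data processing, (J2), and (J1),

$$\phi(F)+\psi(F)=I(F;F+Z,O(F))\lesssim N\Lambda.\tag{7}$$

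Neither $\phi$ nor $\psi$ decreases when an independent vector is added to $F$, as is seen by conditioning on that vector.

Independence of the codewords and Lemma 2 give

$$\phi(\mathbf AV)\ge\sum_j\big(J(Y_j+\tilde U_j)-J(U_j+\tilde U_j)\big)\gtrsim\sum_jr_j\gtrsim N\Lambda,$$

where each $\tilde U_j$ is an independent copy. Taking $V$ independent of $F$ and using (7), we obtain

$$\psi(F)\le\psi(F+\mathbf AV)\lesssim N\Lambda-\phi(\mathbf AV)\lesssim0.\tag{8}$$

Now take $F=\mathbf A\mathbf h_k\tilde X_k$. For $j\ne k$, Lemma 2 and (J3) give $I(F;O_j(F))\lesssim0$. The $O_j(F)$ are conditionally independent given $F$. Thus (8) implies

$$I(F;F+Z\mid O_k(F))\le\psi(F)+\sum_{j\ne k}I(F;O_j(F))\lesssim0.$$

The pair $(\tilde X_k,O_k(F))$ has the law of $(\tilde X_k,\tilde Y_k+Z')$. In every slot, some entry of $\mathbf A\mathbf h_k$ has modulus at least one. Hence $\tilde X_k+Z$ is a degraded version of $F+Z$, which proves the lemma. ∎

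### C. The Determinant Argument

We choose a set $\mathcal T$ of at least $\nu/N$ slots and distinct positions $(i_p,j_p)\in[N]^2$ for $p=0,\dots,M$. On $\mathcal T$, we also choose diagonal matrices $\mathbf B(\tau)$ such that $\|\mathbf B\|\le1$ and $\mathbf A\mathbf B$ is a multiple of $\mathbf I$.

Let $\Delta$ be the determinant of the $(M+1)\times(M+1)$ matrix with rows

$$\big([\mathbf B]_{i_p,j_p}\big)_{p}\quad\text{(row }0\text{)},\qquad\big(h_{m,i_p}g_{m,j_p}\big)_{p}\quad\text{(row }m\in[M]\text{)}.$$

The following choices keep $|\Delta|$ bounded away from zero on $\mathcal T$.

- *General beamweights, $M\le N(N-1)$.* Some index $i^*$ minimizes $|A_i|$ on at least $\nu/N$ slots. Let $\mathcal T$ be these slots, and put $B_i=A_{i^*}/A_i$, with $0/0=1$. Take position $0$ to be $(i^*,i^*)$ and the others off the diagonal. Row $0$ is then $(1,0,\dots,0)$, and Lemma 1(i) applies.
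- *Equal-gain relays, $M<N^2$.* Take all slots, $\mathbf B=\mathbf I$, and $(1,1)$ as position $0$. Specializing the other rows as in Lemma 1(i) gives $\Delta=1$. Thus $\Delta$ is a nonzero polynomial, and we exclude its zeros.

Let $\xi$ be i.i.d. $\mathcal{CN}(0,P)$ on $\mathcal T$ and zero elsewhere. For each permutation $\pi$ of $\{0,\dots,M\}$, take an independent copy of the system, marked by a superscript $\pi$. Define

$$\mu_\pi=\prod_{m=1}^Mh_{m,i_{\pi(m)}},\qquad\gamma_\pi=\prod_{m=1}^Mg_{m,j_{\pi(m)}},$$

$$\Omega_\pi=V^\pi+\operatorname{sgn}(\pi)\,\gamma_\pi\,\mathbf B\mathbf e_{j_{\pi(0)}}\xi+Z^\pi.$$

Write $\Omega$ for the collection of these observations. Since $N\Lambda\lesssim\sum_kr_k\lesssim J(V)$, property (J1) gives $I(\xi;\Omega_\pi)\lesssim0$. The observations are conditionally independent given $\xi$, so

$$I(\xi;\Omega)\lesssim0.\tag{9}$$

For $k\in[M]$ and an even permutation $\pi$, let $\pi'$ be obtained by exchanging $\pi(0)$ and $\pi(k)$. Then

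$$\gamma_\pi g_{k,j_{\pi(0)}}=\gamma_{\pi'}g_{k,j_{\pi'(0)}},\qquad\mu_\pi h_{k,i_{\pi(0)}}=\mu_{\pi'}h_{k,i_{\pi'(0)}}.\tag{10}$$

The signs of $\pi$ and $\pi'$ are opposite, and $\mathbf A\mathbf B$ is scalar. By the first identity in (10), $\xi$ cancels from $\mathbf g_k^T\mathbf A(\Omega_\pi+\Omega_{\pi'})$. What remains is $Y_k^\pi+Y_k^{\pi'}$ plus independent Gaussian noise of variance at most one.

Introduce the additional observations

$$E_{k,\pi}=X_k^\pi+X_k^{\pi'}+Z_{k,\pi},\qquad k\in[M],\ \pi\text{ even},$$

and call their collection $E$. Lemma 3 gives $h(E_{k,\pi}\mid\Omega)-h(Z_{k,\pi})\lesssim0$. Conditioning on all codewords shows that $h(E\mid\Omega,\xi)\ge\sum_{k,\pi}h(Z_{k,\pi})$. Therefore $I(\xi;E\mid\Omega)\lesssim0$, and by (9),

$$I(\xi;\Omega,E)\lesssim0.\tag{11}$$

On the other hand, consider

$$\sum_\pi\mu_\pi\,\mathbf e_{i_{\pi(0)}}^T\Omega_\pi-\sum_{k=1}^M\ \sum_{\pi\text{ even}}\mu_\pi h_{k,i_{\pi(0)}}E_{k,\pi}.$$

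All codewords cancel by the second identity in (10). By the Leibniz formula, the coefficient of $\xi$ is $\Delta$. This statistic is thus $\Delta\xi$ plus independent Gaussian noise of bounded variance. Consequently,

$$I(\xi;\Omega,E)\ge|\mathcal T|\log P-O(\nu)\ge\Lambda/N-O(\nu).$$

Comparing with (11) gives $\epsilon\ge1/(CN)-O(1/\log P)$, with $C$ depending only on $M$ and $N$. Letting $P\to\infty$ completes the proof. ∎

## Appendix D: Proof of Proposition 4

Use the normalization, notation, and properties (J1)–(J4) of Appendix C, none of which requires $M\ge N$.

By Lemma 1(i), the map $\mathbf A\mapsto(\mathbf g_k^T\mathbf A\mathbf h_m)_{k\ne m}$ is injective on diagonal matrices. Every slot therefore has a cross gain of modulus at least some constant $c>0$. One ordered pair $(k,m)$ has such a gain on a set $\mathcal T$ of at least $\nu/(M(M-1))$ slots.

By (J1) and (J3),

$$r_k\le\Lambda-J(X_{km})+O(\nu).$$

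Splitting $X_m$ between $\mathcal T$ and its complement gives

$$r_m\le J(X_m)+O(\nu)\le J(X_{km})+(\nu-|\mathcal T|)\log P+O(\nu).$$

Add these inequalities and use $r_j\le\Lambda+O(\nu)$ for the other pairs. ∎

## Appendix E: Proof of Theorem 3

*Part (a).* Zero forcing is already linear. For a design, use the notation of Appendix A and assign $T$ subchannels to each phase.

Apply Fact 1 to the product of $T$ copies of $\Phi_t$. For almost all gains, these subchannels have preimages whose $z$-components are unisolvent for $\mathcal P_{n+n_0}$. Send $\mathbf f$ as before, using each subchannel's own preimage, but now with arbitrary complex coefficients and without the factor $B^{T/2}$.

Destination $k$ obtains its entry of (6) by interpolation, and then its streams from (3). All operations are linear and independent of $P$. They deliver $DT_0$ interference-free symbols in $rT$ slots. Choose $n$ large and split the $L$ subchannels into blocks of $rT$. The unused fraction vanishes as $L\to\infty$.

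*Part (b).* Use polynomials in $2N$ variables $a_1,\dots,a_N,b_1,\dots,b_N$. Put $T=\dim\mathcal P_n$ and $T'=\dim\mathcal P_{n-1}$, and split $NT$ of the pairs into $N$ groups of size $T$. Let $\mathbf F$ be the $N\times N$ DFT matrix. For pair $k$ in group $\beta$, define $\zeta_k\in\mathbb C^{2N}$ by

$$a_i(\zeta_k)=\frac{[\mathbf F]_{\beta,i}}{g_{k,i}},\qquad b_i(\zeta_k)=\frac{h_{k,i}}{[\mathbf F^{-1}]_{i,\beta}}.$$

For almost all gains, the points of each group are unisolvent for $\mathcal P_n$. Let $\lambda_k\in\mathcal P_n$ be the Lagrange polynomial of $\zeta_k$ within its group. Also fix unisolvent points $p_1,\dots,p_T$ with nonzero coordinates, independently of the gains.

In slot $t$, source $m$ sends $s_m\lambda_m(p_t)$, and relay $i$ uses the weight $a_i(p_t)/b_i(p_t)$. Destination $k$ interpolates its $T$ outputs and evaluates the result at $\zeta_k$. Denote the resulting noiseless linear map by $\mathbf s\mapsto\mathbf E\mathbf s$.

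For each group $\gamma$, let $f_\gamma=\sum_{m\in\gamma}s_m\lambda_m$. Suppose that every $f_\gamma$ has degree at most $n-1$. Uniqueness of interpolation gives

$$\sum_{m\in\gamma}b_i(\zeta_m)s_m\lambda_m=b_if_\gamma.$$

Relay $i$ therefore receives $\sum_\gamma[\mathbf F^{-1}]_{i,\gamma}(b_if_\gamma)(p_t)$ and transmits $\sum_\gamma[\mathbf F^{-1}]_{i,\gamma}(a_if_\gamma)(p_t)$. Destination $k$ in group $\beta$ obtains

$$\sum_{i,\gamma}[\mathbf F]_{\beta,i}[\mathbf F^{-1}]_{i,\gamma}f_\gamma(\zeta_k)=f_\beta(\zeta_k)=s_k.$$

Thus $\mathbf E$ is the identity on a subspace of dimension $NT'$, and we can write

$$\mathbf I-\mathbf E=\sum_{j=1}^{N(T-T')}\mathbf c_j\mathbf d_j^T.$$

Use one extra slot for each term, with only relay $1$ active at unit gain. Source $m$ sends $d_{j,m}s_m/h_{m,1}$. Destination $k$ adds its output multiplied by $c_{j,k}/g_{k,1}$.

The total map is now the identity for every $\mathbf s$. It delivers $NT$ symbols in $T+N(T-T')$ slots, with noise variances independent of $P$. Since $T'/T=n/(n+2N)$, the stated DoF follow. ∎
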